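# Size-Independent Benign Regions for Least Squares on Meshed Power Networks under Bounded Loading

Claude

*Autonomous unpublished manuscript*

**Abstract** Recovering the voltages of a power network is a rank-one matrix sensing problem with no useful restricted isometry property (RIP), yet local search often solves it. We explain this through one feature of the measurements: each reads a single row of the unknown matrix. For such operators and exact data, least squares has no spurious stationary point on a box around the flat profile that contains the ground truth and has radius below $1/(4+4\kappa)$. Here $\kappa$ is a loading constant computed from the data. For AC power flow with constant-power and fixed-phasor buses, radius $1/3$ works for every size, topology and weighting, provided that the standard loading index is at most $1/5$. For resistive networks with power measured at every bus, we find the exact role of topology. An open box of conductance-independent radius that contains the ground truth is always free of spurious second-order critical points if and only if one bus meets every path from a generator to a load. Cycles play no part in this criterion.

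**Keywords** Non-convex optimization · spurious local minima · matrix sensing · power flow · state estimation

## 1 Introduction

The rank-one matrix sensing problem asks for a vector $z$ given $b\approx\mathcal A(zz^*)$, where $\mathcal A$ is linear. The common approach is to apply local search to

$$f(x)=\|r(x)\|^2,\qquad r(x)=\mathcal A(xx^*)-b, \tag{1}$$

over a convex set $\mathcal X$ that encodes prior knowledge. A point $x\in\mathcal X$ is *stationary* if $Df(x)[y-x]\ge0$ for all $y\in\mathcal X$. An interior point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. Either kind of point is *spurious* if it is not a global minimizer.

For real noiseless problems without constraints, an RIP constant $\delta_2<1/2$ excludes spurious second-order critical points, and this threshold is sharp (Zhang, Sojoudi, and Lavaei 2019; see McRae and Zhang 2026 for general ranks). Several structured problems are benign without RIP once the search rank is increased (McRae and Boumal 2024; McRae 2026; Criscitiello 2026). At the true rank, however, sparse operators can have exponentially many spurious minima (Yalcin et al. 2022).

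Power networks are sparse, and their states are estimated at the true rank. Molybog, Sojoudi, and Lavaei (2022) asked what makes such problems easy, and proposed studying the structure of the kernel $\mathcal A^*\mathcal A$. Their analytic result on power networks is the following.

**Theorem 1 (Molybog, Sojoudi, and Lavaei 2022)** *Consider a resistive star network with the power measured exactly at every bus. Suppose that $z$ lies in the open Euclidean ball of radius $1/3$ around $\mathbf 1$ and that the data avoid a certain hyperplane. Then the ball contains no spurious second-order critical point.*

They outline an extension to trees with an unspecified radius, note that the argument fails in the presence of cycles, and treat meshed AC networks numerically. Zhang, Lavaei, and Baldick (2019) and Lan, Zhu, and Guan (2020) give guarantees near the solution that depend on the conditioning of the measurements. Guzel, McRae, and Zhang (2026) estimate the angles for given magnitudes by a reduction to phase synchronization. To our knowledge, the following question has remained open.

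**Is least squares benign on a region that does not shrink with the size or the conditioning of a meshed network?**

We answer it in three settings, without increasing the search rank.

1. *State estimation (Theorem 2).* Take any set of complex power and squared magnitude measurements with loading constant $\kappa$. On a box of radius below $1/(4+4\kappa)$ that contains $z$, every stationary point fits the data up to an explicit multiple of the noise. For exact data and radius at most $1/(12+12\kappa)$, each constrained Gauss–Newton step halves the residual.
2. *AC power flow (Theorem 3).* Suppose that every bus has a prescribed complex power or a prescribed phasor, and that the loading index is at most $1/5$. Then the solution is the only stationary point on the box of radius $1/3$, for all weights. Above the value $1/4$, a solution need not even exist.
3. *The resistive model of Theorem 1 (Theorem 4).* On a connected graph, a radius independent of the conductances exists exactly when one bus meets all generator–load paths. With a single generator, the optimal universal radius is $1/3$ in the maximum norm.

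Several ingredients are classical. Dividing a power mismatch by a voltage gives the current formulation of power flow (da Costa, Martins, and Pereira 1999). The loading index and the half-voltage threshold come from solvability theory (Bolognani and Zampieri 2016; Simpson-Porco, Dörfler, and Bullo 2016; Wang et al. 2018). Sign patterns of the DC Jacobian are used by Jeeninga, De Persis, and van der Schaft (2023). These works concern the zeros of $r$. Our contribution is to control the stationary points at which $r\neq0$.

Section 2 gives an example that a local analysis cannot explain. Section 3 introduces the structural property, and Section 4 applies it to AC networks. Section 5 treats resistive networks, and Section 6 concludes. The counterexamples are constructed in the Appendix.

### Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and derivatives are taken over $\mathbb R$. The symbol $\circ$ denotes the entrywise product. Quotients, powers, moduli, conjugates and inequalities of vectors are also entrywise, and $u_\pm=\max\{\pm u,0\}$. The Euclidean norm is $\|\cdot\|$. The *box* of radius $R<1$ is

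$$\mathbb P_R=\{x\in\mathbb F^n:\|x-\mathbf 1\|_\infty\le R\},$$

and $\mathbb P_R^\circ$ is its interior.

A *Z-matrix* is a real symmetric matrix with nonpositive off-diagonal entries. For a Z-matrix $K$ and a vector $h>0$, expansion gives

$$u^TKu=\sum_i\frac{(Kh)_i}{h_i}u_i^2+\sum_{i<j}|K_{ij}|h_ih_j\Big(\frac{u_i}{h_i}-\frac{u_j}{h_j}\Big)^2. \tag{2}$$

Thus $Kh\ge0$ implies $K\succeq0$, and $Kh>0$ implies $K\succ0$. We also use the standard fact that a positive definite Z-matrix has an entrywise nonnegative inverse.

## 2 Motivating example

Consider a ring with buses $0,\dots,n-1$, unit conductances and Laplacian $L$, where $n\ge4$ is even. Bus $0$ is held at voltage $1$, and the powers $s_j=x_j\overline{(Lx)_j}$ are measured at the other buses. Let $Y$ be $L$ without its row and column $0$.

The sensing operator annihilates $e_1e_3^T+e_3e_1^T$, so it has no RIP constant $\delta_2<1$. One might instead hope that the Jacobian of $r$ is nonsingular near $\mathbf 1$. At a real point $x>0$ and in real directions, this Jacobian is $\mathrm{diag}(x)K$ with $K=Y+\mathrm{diag}(Lx/x)$. Put $x_j=1$ for even $j$ and $x_j=1-t$ for odd $j$. For $u_j=\sin(\pi j/n)$,

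$$u^TKu=2n\sin^2\frac{\pi}{2n}-\frac{nt^2}{2(1-t)}.$$

This is negative at $t=\pi/n$, whereas $K\succ0$ at $t=0$. Hence the Jacobian is singular somewhere in $\mathbb P_{\pi/n}$, and an argument based on its nonsingularity covers only a vanishing region.

In contrast, Theorem 3 shows that $\mathbb P_{1/3}$ contains no spurious stationary point for any $n$, as long as $|s_j|\le8/(5n^2)$. This is the natural scale of the loads. Since $(Y^{-1}\mathbf 1)_j=j(n-j)/2$, uniform loads of that size already lower the farthest voltage by at least $20\%$.

## 3 Introducing row structure

**Definition 1 (Row structure)** A linear map $\mathcal A:\mathbb F^{n\times n}\to\mathbb F^m$ is *row structured* if each output $\mathcal A(X)_k$ depends on only one row $i(k)$ of $X$. In this case

$$\mathcal A(xx^*)=Bx\circ\overline{Cx}$$

for some $C\in\mathbb F^{m\times n}$, where $(Bx)_k=x_{i(k)}$.

The kernel of such a map is block diagonal, with one $n\times n$ block for each row of $X$. Conversely, factoring the blocks shows that every positive semidefinite kernel with this sparsity pattern comes from a row-structured map.

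A complex power injection or line flow is a bus voltage times a conjugated current, so it has this form (cf. Guzel, McRae, and Zhang 2026). So does a squared magnitude $x_i\overline{x_i}$. Weights can be absorbed into $C$ and $b$, provided that the active and reactive parts of each power share one weight. Rescaling the coordinates preserves the structure, so a prior estimate with nonzero entries can be normalized to $\mathbf 1$.

Fix a compact convex set $\mathcal X\subseteq\mathbb P_R$, and let $\mathcal U$ be the real span of $\mathcal X-\mathcal X$. For instance, $\mathcal X$ may fix the phasor of a reference bus, or only its angle. Define the real-linear map

$$Ju=\overline{Cu}+b\circ Bu.$$

It is the derivative at $\mathbf 1$ of the current mismatch $r(x)/Bx=\overline{Cx}-b/Bx$.

**Definition 2 (Loading constant)** The *loading constant* $\kappa\in[0,\infty]$ is the least number such that $\|b\circ Bu\|\le\kappa\|Ju\|$ for all $u\in\mathcal U$.

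The constant is finite whenever $J$ is injective on $\mathcal U$, and $\kappa^2$ is then a generalized eigenvalue computable without knowing $z$. It is not a condition number, since it vanishes at $b=0$ however ill-conditioned $C$ is. By the triangle inequality, for $\rho<1$,

$$\|b\circ Bu\|\le\rho\|Cu\|\ \text{ on }\mathcal U\quad\Longrightarrow\quad\kappa\le\frac{\rho}{1-\rho}. \tag{3}$$

The next lemma bounds the linearization error by the residual itself. It is a variant of the tangential cone condition, which is used as a hypothesis in nonlinear inverse problems (Hanke, Neubauer, and Scherzer 1995).

**Lemma 1** *Let $\mathcal A$ be row structured and $\varepsilon=R(1+\kappa)<1/2$. For $x,y\in\mathcal X$, put $u=x-y$ and $E=\|r(x)\|+\|r(y)\|$. Then*

$$\|Ju\|\le\frac{E}{1-2\varepsilon},\qquad\|r(y)-r(x)-Dr(x)[y-x]\|\le\frac{2\varepsilon E}{1-2\varepsilon}.$$

*Proof.* Consider the difference of the current mismatches,

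$$g=\frac{r(x)}{Bx}-\frac{r(y)}{By}=\overline{Cu}+\frac{b\circ Bu}{Bx\circ By}.$$

It satisfies $\|g\|\le E/(1-R)$. With $t=(1-R)^{-2}$, we have $|(x_iy_i)^{-1}-1|\le t-1$. Therefore

$$\|Ju\|\le\|g\|+(t-1)\|b\circ Bu\|\le\|g\|+\kappa(t-1)\|Ju\|.$$

Since $1-\kappa(t-1)=t\,[(1+\kappa)(1-R)^2-\kappa]\ge t(1-2\varepsilon)$, the first bound follows.

The linearization error equals $\mathcal A(uu^*)=Bu\circ\overline{Cu}$. Its norm is at most $2R\|Cu\|\le2R(1+\kappa)\|Ju\|$, which gives the second bound. □

## 4 Using row structure

### 4.1 Redundant and noisy measurements

A *Gauss–Newton step* from $x$ is any minimizer $x^+$ of $\|\ell_x(y)\|$ over $y\in\mathcal X$, where $\ell_x(y)=r(x)+Dr(x)[y-x]$.

**Theorem 2 (State estimation)** *Let $\mathcal A$ be row structured, let $\mathcal X\subseteq\mathbb P_R$ be compact and convex, and let $b=\mathcal A(zz^*)+e$ with $z\in\mathcal X$. Suppose that $\varepsilon=R(1+\kappa)<1/4$.*

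*(a) Every stationary point $x$ of (1) on $\mathcal X$ satisfies*

$$\|r(x)\|\le\frac{\|e\|}{1-4\varepsilon},\qquad\|J(x-z)\|\le\frac{2\|e\|}{1-4\varepsilon}.$$

*In particular, if $e=0$, there is no spurious stationary point, either in the interior or on the boundary.*

*(b) From every $x\in\mathcal X$, a Gauss–Newton step satisfies*

$$\|r(x^+)\|\le\frac{4\varepsilon\|r(x)\|+\|e\|}{1-4\varepsilon}.$$

*In particular, if $e=0$ and $\varepsilon\le1/12$, each step at least halves the residual.*

*Proof.* Let $\eta=2\varepsilon/(1-2\varepsilon)<1$. Since $r(z)=-e$, Lemma 1 gives

$$\|\ell_x(z)\|\le\eta\|r(x)\|+(1+\eta)\|e\|. \tag{4}$$

If $x$ is stationary, then $\mathrm{Re}\langle r(x),Dr(x)[z-x]\rangle\ge0$, and hence $\|r(x)\|\le\|\ell_x(z)\|$. Combining this with (4) and $(1+\eta)/(1-\eta)=1/(1-4\varepsilon)$ proves the first bound in (a). The second follows from Lemma 1.

For (b), Lemma 1 and the definition of $x^+$ give

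$$\|r(x^+)\|\le\|\ell_x(z)\|+\eta\big(\|r(x)\|+\|r(x^+)\|\big).$$

Substitute (4) and rearrange. □

**Example 1** The threshold $1/4$ cannot be raised above $1/2$, for any value of $\kappa$. Take $\mathbb F=\mathbb R$, fix $x_0=1$, and use the single measurement $x_1(x_1-(1+q)x_0)=-q$, where $q\in[0,1)$. Then $r=(x_1-1)(x_1-q)$ and $1+\kappa=1/(1-q)$. If $1/2<\varepsilon<1$, the endpoint $x_1=1-R$ lies between $q$ and $(1+q)/2$, so it is a spurious local minimum.

**Example 2** In the ring of Section 2, let $|s_j|\le4/(5n^2)$. The map $x\mapsto\mathbf 1+Y^{-1}(\bar s/\bar x)$ sends $\mathbb P_{1/8}$ into itself, so that box contains a solution. Each line current is at most $n/2$ times the largest load current, so each line power has modulus at most $2/(3n)$.

Measure the injections with one weight, and the power leaving each bus clockwise with another. Since $Y\succeq4n^{-2}I$, the hypothesis of (3) holds with $\rho=1/5$ for the first group and $\rho=1/3$ for the second. Hence $\kappa\le1/2$. Theorem 2 applies with $1/8\le R<1/6$, for every $n$ and every ratio of the two weights.

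### 4.2 AC power flow with arbitrary weights

The constant $\kappa$ depends on the weights. For the power flow problem, this dependence can be removed.

Suppose that $n$ buses have prescribed complex powers $s$ and that all other buses have prescribed phasors. The currents at the former are $Y_0(v-\omega)$, where $v$ is the vector of their voltages, $Y_0$ is their admittance matrix, and $\omega$ is the no-load voltage. Assume that $Y_0$ is invertible and that $\omega$ has no zero entry. With $v=\omega\circ x$ and $Y=\mathrm{diag}(\bar\omega)Y_0\,\mathrm{diag}(\omega)$, the objective is

$$f(x)=\sum_iw_i|r_i(x)|^2,\qquad r(x)=x\circ\overline{Y(x-\mathbf 1)}-s,\qquad w>0. \tag{5}$$

Any invertible complex $Y$ is allowed, so the model includes losses, shunts, transformers and cycles. Its *loading index* is

$$\xi=\max_i\sum_j|(Y^{-1})_{ij}|\,|s_j|.$$

**Theorem 3 (Power flow)** *The following statements hold for (5), for every $n$ and all weights.*

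*(a) If $\xi\le1/5$, then $f$ has exactly one stationary point on $\mathbb P_{1/3}\subset\mathbb C^n$, and $r$ vanishes there.*

*(b) If $m>0$ and $4\xi<m(2m-1)$, then $r$ vanishes at every unconstrained critical point with $\min_i|x_i|\ge m$. The phase angles are unrestricted.*

*(c) Let the network be resistive, meaning that $\mathbb F=\mathbb R$ and $Y$ is a positive definite Z-matrix with $Y\mathbf 1\ge0$. Let $s\le0$ and $R<1/2$. If $r(z)=0$ for some $z\in\mathbb P_R$, then $z$ is the only stationary point on $\mathbb P_R$.*

The scalar case $Y=1$ limits any improvement. For $s<-1/4$ there is no solution, and for $s=0$ the point $x=1/2$ is a spurious critical point. In particular, the radius in (c) is optimal.

The proof constructs one direction along which every nonzero residual decreases. It is the Newton direction of the current mismatch, which can exist even where the Jacobian of $r$ is singular.

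**Lemma 2** *Let $x$ have no zero entry, and let $y=\mathbf 1+h$, where*

$$\overline{Yh}=s\circ\frac{2x-\mathbf 1-h}{x^2}. \tag{6}$$

*Then*

$$Df(x)[y-x]=-2\sum_iw_i|r_i(x)|^2\Big(2-\mathrm{Re}\frac{y_i}{x_i}\Big).$$

*Proof.* Put $d=y-x$. We have $\overline{Y(x-\mathbf 1)}=(r+s)/x$, and (6) reads $\overline{Yh}=s\circ(x-d)/x^2$. Subtracting gives $\overline{Yd}=-r/x-s\circ d/x^2$. Consequently,

$$Dr(x)[d]=d\circ\frac{r+s}{x}+x\circ\overline{Yd}=-r\circ\Big(2\cdot\mathbf 1-\frac yx\Big).$$

The chain rule completes the proof. □

*Proof of Theorem 3.* Equation (6) has the form $h=T(h)$, where $T$ has Lipschitz constant at most $\xi/\min_i|x_i|^2$ in the maximum norm, and

$$\|T(h)\|_\infty\le\xi\max_i\frac{|2x_i-1|+\|h\|_\infty}{|x_i|^2}. \tag{7}$$

In both (a) and (b), $T$ is a contraction.

(a) Let $x\in\mathbb P_{1/3}$ and $a=|2x_i-1|$. The parallelogram law gives $a^2+1=2|x_i|^2+2|x_i-1|^2$. Therefore

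$$5|x_i|^2-1\ge\frac52a^2+\frac{17}{18}\ge\frac{\sqrt{85}}3\,a.$$

With $h_0=3/\sqrt{85}$, this says that $(a+h_0)/(5|x_i|^2)\le h_0$. By (7), $T$ preserves the ball of radius $h_0$, so its fixed point satisfies $\|h\|_\infty\le h_0<1/3$.

Thus $y\in\mathbb P_{1/3}$ and $|y_i|<4/3\le2|x_i|$. By Lemma 2, $x$ is not stationary unless $r(x)=0$. A stationary point exists by compactness. It is unique because zeros of $r$ are fixed points of $x\mapsto\mathbf 1+Y^{-1}(\bar s/\bar x)$, whose Lipschitz constant on $\mathbb P_{1/3}$ is at most $9/20$.

(b) By (7), the fixed point satisfies $\|h\|_\infty\le2\xi/m+\xi(1+\|h\|_\infty)/m^2$. Hence

$$\|y\|_\infty\le1+\|h\|_\infty\le\frac{m(m+2\xi)}{m^2-\xi}<2m,$$

and Lemma 2 applies again.

(c) We have $\mathbf 1-z=Y^{-1}(|s|/z)\ge0$. Choose $c$ with $1<c<2(1-R)$, and put $k=c\mathbf 1-z>0$. Since $z_ik_i\le c^2/4$,

$$Yk\ge|s|/z\ge4c^{-2}|s|\circ k.$$

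By (2), $Y\succeq4c^{-2}\mathrm{diag}|s|$. Every $x\in\mathbb P_R$ has $\min_ix_i>c/2$, so $A=Y+\mathrm{diag}(s/x^2)$ is a positive definite Z-matrix. Equation (6) is therefore solvable, and it gives

$$A(y-\mathbf 1)=s\circ\frac{2x-\mathbf 1}{x^2}\le0,\qquad A(y-z)=-s\circ\frac{(x-z)^2}{x^2\circ z}\ge0.$$

Thus $z\le y\le\mathbf 1<2x$, and in particular $y\in\mathbb P_R$. By Lemma 2, every stationary point is a zero of $r$. At such a zero $y=x$, so $x\ge z$. Exchanging the roles of $x$ and $z$ gives $x=z$. □

For many feeders, the loading assumption follows from a voltage limit.

**Corollary 1** *Consider a connected network of any topology with one fixed phasor, equal to $1$, no shunts or transformers, and a common resistance-to-reactance ratio. Suppose that every other bus consumes nonnegative active and reactive power, and that a solution $z\in\mathbb P_{1/10}$ exists. Then $z$ is the only stationary point of (5) on $\mathbb P_{1/3}$.*

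*Proof.* Here $Y^{-1}$ is a complex multiple of a nonnegative matrix, so the numbers $(Y^{-1})_{ij}\bar s_j$ lie in a sector of opening $\pi/2$. Project $z_i-1=\sum_j(Y^{-1})_{ij}\bar s_j/\bar z_j$ onto its bisector. This gives $\xi\cos(\pi/4+\arcsin0.1)/1.1\le0.1$, so $\xi<0.18$. □

## 5 DC power systems with arbitrary topology

We return to the model of Theorem 1, in which no voltage is prescribed. Let $G$ be a connected graph with positive conductances and Laplacian $L$. For real vectors, define

$$p(x)=x\circ Lx,\qquad f(x)=\sum_iw_i\big(p_i(x)-b_i\big)^2,\qquad b=p(z),\qquad w>0. \tag{8}$$

The Jacobian is now singular at $\mathbf 1$ itself. As in Theorem 1, we study second-order critical points in an open region.

Fix disjoint nonempty sets of *generators* and *loads*. A vector $z$ is *admissible* if $p(z)$ is nonnegative at generators, nonpositive at loads and zero elsewhere. A radius $R\in(0,1)$ is *safe* if, for all conductances, all weights and all admissible $z\in\mathbb P_R^\circ$, the function (8) has no spurious second-order critical point in $\mathbb P_R^\circ$. A *separating bus* is a bus that lies on every path from a generator to a load, possibly as an endpoint.

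**Theorem 4 (Necessary and sufficient condition)** *A safe radius exists if and only if there is a separating bus. More precisely:*

*(a) If there is a separating bus, then $R=1/5$ is safe.*

*(b) If there is only one generator, then $R=1/3$ is safe. No larger radius is safe for the three-bus path with a generator between two loads.*

*(c) If there is no separating bus, then for every $R\in(0,1)$ and all weights there are conductances and an admissible $z\in\mathbb P_R^\circ$ for which $f$ has a spurious local minimum in $\mathbb P_R^\circ$.*

Thus arbitrarily meshed networks with one generator have a safe radius, while a four-bus path need not have one. By Menger's theorem, a separating bus exists for every placement of generators and loads exactly when $G$ has no two disjoint edges. The only such graphs are the stars and the triangle, which explains the special position of Theorem 1.

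The positive statements follow from a criterion that also applies when there is no separating bus. For a bus $o$, let $L_o$ be $L$ without its row and column $o$. Vectors that appear together with $L_o$ are restricted to the other buses.

**Proposition 1** *Let $0<R\le1/3$ and $b=p(z)$ with $z>0$. Suppose that, for some bus $o$,*

$$(1-R)^2L_o\succeq\mathrm{diag}(b_-),\qquad\|L_o^{-1}b_+\|_\infty\le(1+R)(1-3R). \tag{9}$$

*Then, for all weights, (8) has no spurious second-order critical point in $\mathbb P_R^\circ$. Both conditions in (9) hold if*

$$\|L_o^{-1}|b|\,\|_\infty\le(1+R)(1-3R). \tag{10}$$

*Proof.* Condition (10) bounds the spectral radius of $L_o^{-1}\mathrm{diag}(b_-)$ by $(1+R)(1-3R)\le(1-R)^2$. It therefore implies (9).

Let $x\in\mathbb P_R^\circ$ be a critical point with $r=p(x)-b\ne0$. Define

$$\lambda=w\circ r,\qquad\phi=\lambda\circ x,\qquad K=L+\mathrm{diag}(p(x)/x^2).$$

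The Jacobian of $p$ is $\mathrm{diag}(x)K$, so criticality means $K\phi=0$. We first show that $\phi$ does not change sign.

*Case 1: $\phi_o\le0$.* Let $A=L+\mathrm{diag}(b/x^2)$. Then $A\phi=-w\circ r^2/x\le0$. Since $A$ is a Z-matrix,

$$\phi_+^TA\phi_+\le\phi_+^TA\phi\le0.$$

By (9) and $\min_ix_i>1-R$, the matrix $A$ is positive definite on vectors that vanish at $o$. Hence $\phi_+=0$.

*Case 2: $\phi_o>0$.* Put $M=1+R$ and $y=M\mathbf 1+L_o^{-1}b_+/M$, with $y_o=M$. By (9), $x<y<2x$. Moreover, $(Ly)_i=(b_i)_+/M$ for $i\neq o$.

Let $N=\{i:\phi_i<0\}$. For $i\in N$, we have $i\ne o$ and $p_i(x)<(b_i)_+$. We also have

$$0<\frac{2x_i-y_i}{x_i^2}\le\frac1{y_i}\le\frac1M.$$

It follows that

$$\big(K(y-x)\big)_i=(Ly)_i-p_i(x)\frac{2x_i-y_i}{x_i^2}>0,\qquad i\in N.$$

Deleting the entries of $y-x$ outside $N$ can only increase these quantities. By (2), the principal submatrix $K_{NN}$ is positive definite. On the other hand, $K\phi=0$ gives $\phi_-^TK\phi_-=\phi_-^TK\phi_+\le0$. Hence $\phi_-=0$.

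In both cases $\phi$ has one sign $\sigma\in\{\pm1\}$. It has no zero entry, because $K\phi=0$ and $G$ is connected. Consider

$$S=\mathrm{diag}|\lambda|\,L+L\,\mathrm{diag}|\lambda|.$$

This is a Z-matrix with $Sx=\sigma K\phi=0$. By (2), it is positive semidefinite, with null space spanned by $x$. For every $u$ we have $\lambda^Tp(u)=\frac\sigma2u^TSu$. Therefore

$$0<f(x)=\lambda^T\big(p(x)-p(z)\big)=-\tfrac\sigma2z^TSz,$$

which forces $\sigma=-1$. Since $\phi$ is in the null space of the Jacobian,

$$f(x+t\phi)=f(x)-t^2\phi^TS\phi+O(t^4).$$

If $x$ is second-order critical, then $\phi$ is parallel to $x$, so $\lambda$ is constant. Now $Sx=0$ gives $Lx=0$, and thus $b=-r>0$. This is impossible, since $b_i\le0$ at a bus where $z$ is smallest. □

For fixed $L$ and $z\in\mathbb P_R^\circ$, the left side of (10) is $O(R)$. Hence the conclusion of Theorem 1 holds on every connected network for some radius that depends on the conductances, and no hyperplane of data has to be excluded.

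*Proof of Theorem 4.* (a) Let $o$ be a separating bus. On each component of $G-o$, the vector $b$ has one sign, and $L_o$ is block diagonal along these components. From $L_o(z-z_o\mathbf 1)=b/z$ we obtain

$$L_o^{-1}|b|\le(1+R)L_o^{-1}|b/z|=(1+R)|z-z_o\mathbf 1|\le2R(1+R)\mathbf 1.$$

At $R=1/5$ we have $2R=1-3R$, so (10) holds.

(b) Let $o$ be the generator and $R=1/3$. The second condition in (9) holds because $b_+$ vanishes away from $o$. The vector $h=\frac43\mathbf 1-z$ is positive and satisfies $z_ih_i\le4/9$. Hence

$$L_oh\ge b_-/z\ge\tfrac94\,b_-\circ h,$$

and (2) gives the first condition in (9).

The optimality claim in (b) and statement (c) are proved in the Appendix. □

## 6 Conclusion

For row-structured operators, a loading constant computed from the data can replace restricted isometry on a box that contains the ground truth. This yields benign regions for meshed AC networks whose radius depends only on the loading. For resistive networks with power measured at every bus, a conductance-independent region exists exactly when there is a separating bus.

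Some limitations remain. Theorem 2 needs active and reactive powers in equally weighted pairs, and $\kappa$ may be large in wide transmission systems. Theorem 3 does not cover buses with prescribed active power and magnitude. The constants $1/5$ in Theorems 3 and 4 are not claimed to be optimal.

## Appendix

Both counterexamples in Theorem 4 come from a cusp of the map $p$.

**Lemma 3** *Let $O\subset\mathbb R^n$ be open, let $\tau$ be a linear function, and let $b_0+\mathbb Rv$ be a line. Suppose that the set*

$$\{x\in O:\ |\tau(x)|\le2,\ p(x)\in b_0+\mathbb Rv\}$$

*is a continuous curve $x(t)$, $t\in[-2,2]$, with*

$$\tau(x(t))=t,\qquad p(x(t))=b_0+\Delta(t)v,\qquad|\Delta(t)-(t^3-t)|\le\tfrac1{10}.$$

*Then, for all weights, there is a point $z$ on the curve for which (8) has a spurious local minimum in $O$.*

*Proof.* Let $\Delta^*$ be the maximum of $\Delta$ on $[-2,0]$. Since $\Delta(-1/2)\ge3/8-1/10$, it exceeds both $\Delta(-2)$ and $\Delta(0)$. It is also smaller than $\Delta(2)$.

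Take a compact neighborhood in $O$ of the arc $x([-2,0])$, and let $Q$ be its intersection with $\{-2\le\tau\le0\}$. Write $f_\mu$ for the objective with data $b_0+(\Delta^*+\mu)v$. The function $f_0$ has zeros in $Q$, and all of them are interior. Thus $f_0$ has a positive minimum on $\partial Q$.

For small $\mu>0$, the minimum of $f_\mu$ over $Q$ is therefore attained in the interior. It is positive, by the definition of $\Delta^*$. By the intermediate value theorem, the data equal $p(x(t))$ for some $t\in(0,2)$. Hence this local minimum is spurious. □

### Optimality in Theorem 4(b)

Give both lines unit conductance. Let the middle bus $o$ have voltage $a$, and let the two ends have voltages $(a+\beta\pm d)/2$. Direct calculation gives

$$p_o=a(a-\beta),\qquad p_o+2(p_1+p_2)=\beta^2+d^2-a\beta,\qquad p_1-p_2=\beta d.$$

Set the first expression to $16/9$ and the second to $\delta^2$, which confines $p$ to a line. By the implicit function theorem, these equations determine $(a,\beta)$ uniquely near $(4/3,0)$ when $d$ and $\delta$ are small. For $d=\delta t$ with $|t|\le2$,

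$$\beta=\tfrac34\delta^2(t^2-1)+O(\delta^4),\qquad p_1-p_2=\tfrac34\delta^3(t^3-t)+O(\delta^5).$$

For small $\delta>0$, Lemma 3 applies with $\tau=d/\delta$ and a suitably scaled $v$. The curve is admissible and arbitrarily close to $(4/3,2/3,2/3)$. We may therefore take $O\subset\mathbb P_R^\circ$ for any $R>1/3$. □

### Proof of Theorem 4(c)

By Menger's theorem, there are two vertex-disjoint paths, the $k$-th joining a generator $g_k$ to a load $l_k$. Choose conductances along each path so that its total resistance is $1$. Give every other edge the conductance $\gamma\nu^2$, where $\nu>0$ is small and $\gamma>0$ is fixed below.

Consider positive voltage vectors with zero power away from the four endpoints. They are the harmonic extensions of their endpoint values, so all their entries lie between those values. The endpoint currents are given by the Schur complement $\hat L$ of $L$ onto the endpoints. Eliminating first the buses off the paths, and then the interior buses of the paths, gives

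$$\hat L=L_0+\nu^2L_1(\nu).$$

Here $L_0$ is the Laplacian of the two unit edges $g_kl_k$, and $L_1$ is analytic near $0$ with $L_1\mathbf 1=0$.

Let $\chi$ be the indicator of $\{g_1,l_1\}$. Then $\chi^TL_1(0)\chi$ is $\gamma$ times the effective conductance between the two contracted paths, with unit conductances on the other edges. This is positive because $G$ is connected. Choose $\gamma$ so that $\chi^TL_1(0)\chi=1$.

Write $x_{l_k}=a_k$, $x_{g_k}=a_k+\nu c_k$ and $d=a_1-a_2$. Put $m_k=(p_{g_k}+p_{l_k})/\nu^2$. The following quantities extend analytically to $\nu=0$:

$$p_{g_k}/\nu=a_kc_k+O(\nu),\qquad m_1=c_1^2+a_1d+O(\nu),\qquad m_2=c_2^2-a_2d+O(\nu).$$

Impose the conditions

$$p_{g_1}/\nu=p_{g_2}/\nu=1,\qquad m_1+m_2=2+2\delta^2. \tag{11}$$

Together with zero power away from the endpoints, they confine $p$ to a line parametrized by $m_1-m_2$. At $a_k=c_k=1$ and $d=\delta=\nu=0$, the derivative of (11) with respect to $(a_1+a_2,c_1,c_2)$ is nonsingular. Thus (11) has a locally unique solution that depends analytically on $(d,\delta,\nu)$.

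At $\nu=0$ we have $c_k=1/a_k$. With $q=1/(a_1a_2)$, this gives

$$2q+d^2(1+q^2)=2+2\delta^2,\qquad m_1-m_2=d(a_1+a_2)(1-q^2).$$

For $d=\delta t$ with $|t|\le2$, the first equation yields $q=1+\delta^2(1-t^2)+O(\delta^4)$, and then $a_1+a_2=2+O(\delta^2)$. Consequently, uniformly in $t$,

$$m_1-m_2=4\delta^3(t^3-t)+O(\delta^5)+O(\nu).$$

Choose $\delta$ small, and then $\nu$ much smaller than $\delta^3$. The resulting curve lies in $\mathbb P_R^\circ$. It is admissible, because $p_{g_k}=\nu>0$ and $p_{l_k}=-\nu+\nu^2m_k<0$.

Let $O$ consist of the points of $\mathbb P_R^\circ$ whose endpoint coordinates lie in the neighborhood where the solution of (11) is unique. Lemma 3, with $\tau=d/\delta$, completes the proof. □
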